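# Testing Invariance from Generators Alone: Sampling Haar Measure on Arbitrary Compact Groups

Claude

*Autonomous unpublished manuscript*

Robust tests of invariance under a compact group currently need one of two things: an oracle for the Haar measure, or generators that reach the whole group by words of small length ℓ. An arbitrarily given group comes with neither, and ℓ can be exponential in the size of its description. We show that any generators will do. Our main theorem extends Babai's random generation theorem from finite groups to all compact metric groups: one algorithm, which only multiplies and inverts, produces nearly Haar-distributed elements. For subgroups of $O(d)$ its cost is polynomial in $d$ and $\log\ell$, and for such algorithms the dependence on $\log\ell$ is unavoidable. For orthogonal matrices over a number field, we obtain a sampler that runs in polynomial time with no assumption on the group. This yields a polynomial-time kernel test with optimal, group-independent sample complexity. It also approximates the worst-case distance to invariance within factors that are NP-hard to improve.

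## 1. Introduction

Symmetries are usually specified by a few transformations. A set of rotations, a list of coordinate permutations and a set of quantum gates each determine a compact group $G$, the closure of the group they generate. A distribution is invariant under $G$ exactly when it is invariant under the generators. This equivalence is not robust, because a distribution can be moved imperceptibly by every generator and substantially by a long product of them.

Soleymani, Tahmasebi, Jegelka and Jaillet [1] asked for an efficient and robust test that works for arbitrarily given group actions. We study their problem with the group as part of the input.

**Input:** generators $S$ of a compact group $G$, i.i.d. samples from $\mu$, a probability metric $D$, and a threshold $\epsilon$.

**Output:** a decision between

$$
\mathrm H_0:\ g\mu=\mu\ \text{ for all } g\in G,\qquad\qquad \mathrm H_1:\ \sup_{g\in G}D(\mu,g\mu)\ge\epsilon. \tag{1}
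$$

Two kernel tests are proposed in [1]. The first, KMaxIC, examines only the generators. Its sample bound grows as $\ell(S)^4$, where $\ell(S)$ is the word length needed to reach every element, so good generators must be designed for each group. The second, KMIC, applies to every group but assumes access to Haar-distributed elements. The missing step is to produce such elements from the given generators. For finite groups this is Babai's theorem [4]. We carry it out for compact groups.

**Theorem 1** (Informal version of Theorems 2 and 3). *Let $G$ be the compact group generated by a finite set $S$.*

1. *Suppose that words of length $\ell$ approximate $G$ to accuracy about $\gamma$. Then Haar measure can be sampled to accuracy $\gamma$ with a number of group operations polynomial in $|S|$ and in the metric entropy of $G$ at scale about $\gamma/\ell$. For $G\subseteq O(d)$, this entropy is $O(d^2\log(\ell/\gamma))$.*
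2. *If $S$ consists of orthogonal matrices over a real number field, then Haar measure can be sampled to accuracy $\gamma$ in time polynomial in the input size and $\log(1/\gamma)$, whatever the value of $\ell$.*

A random walk on the generators needs order $\ell$ steps, so the first statement is an exponential improvement. It uses no spectral gap, arithmetic assumption or structure theory.

**General recipe.** Build a short list of group elements from the generators, once and without looking at the data. Then use random products from this list wherever the framework of [1] calls for Haar samples. The word length disappears from the sample complexity and, for matrix groups, enters the running time at most through its logarithm.

Sections 2 and 3 cover earlier work and notation. Section 4 states the sampling theorems, Section 5 derives the tests and their optimality, and Section 6 gives examples. All proofs are in the appendices.

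## 2. Related Work

Chiu and Bloem-Reddy [2] compare a distribution with its group average, and [1] relates this averaged distance to the worst-case distance. A later paper by the authors of [1] identifies sampling from the group as a separate algorithmic problem and assumes an oracle for it [3]. Direct samplers are available for particular families, such as the classical groups [7].

For finite groups, Babai [4] showed that nearly uniform elements can be obtained from arbitrary generators with polynomially many operations in $|S|$ and $\log|G|$. Cooperman [5] proposed the faster "Fibonacci cube" method, and Dixon [6] analyzed a version of it through the decay of an $L^2$ norm. Our algorithm is a variant of theirs, and we use Dixon's potential after smoothing. In the finite case, a potential that stops decreasing reveals an exact subgroup. Our main contribution is a replacement for this step that works in any compact metric group. Random walks on compact groups have strong mixing theorems [8, 9], but their constants depend on the generators, and no walk can mix in much fewer than $\ell$ steps.

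Derksen, Jeandel and Koiran [10] showed that equations for the closure of a finitely generated matrix group are computable. Nosan et al. [11] gave an elementary time bound, a tower of exponentials. Our second sampling theorem needs only the Lie algebra of the closure. Appendix A.4 computes it using the finiteness test of Babai, Beals and Rockmore [12], the tensor-square idea of Zimborás et al. [13], and lattice reduction in the manner of Ge [14]. That computation is auxiliary, and we claim no novelty for it.

## 3. Background

Throughout, $G$ is a compact group with identity $e$, Haar probability measure $\lambda$, and a bi-invariant metric $\rho$ inducing its topology. Every metrizable compact group has such a metric. Let $v(\eta)$ be the measure of a closed ball of radius $\eta$. For closed subgroups of $O(d)$ we use the operator norm, and the usual volume bound on covering numbers gives

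$$
v(\eta)\ge(\eta/3)^{d^2}\qquad(0<\eta\le1). \tag{2}
$$

Let $S$ be a set of $k\ge1$ elements that generate a dense subgroup of $G$.

**Definition 1** (Word length at a scale). We write $\ell_S(\gamma)$ for the least integer $\ell\ge1$ such that every element of $G$ is within distance $\gamma$ of a product of at most $\ell$ elements of $S\cup S^{-1}$.

This is finite for every $\gamma>0$. For a nontrivial finite group and small $\gamma$, it is the quantity $\ell(S)$ of [1].

**Definition 2** (Approximate Haar samples). A random element of $G$ is *$(\gamma,\delta)$-Haar* if it can be coupled with an element of law $\lambda$ so that the two are within distance $\gamma$ with probability at least $1-\delta$.

The group acts continuously on a data space $\mathcal X$. A probability metric $D$ is *shift-invariant* if $D(g\mu,g\nu)=D(\mu,\nu)$. In that case

$$
\Delta(g):=D(\mu,g\mu)
$$

is symmetric and subadditive on $G$. We put $\Delta^\star:=\sup_g\Delta(g)$.

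Kernels $K$ are continuous, positive definite and shift-invariant, meaning $K(gx,gy)=K(x,y)$, and they satisfy $K(x,x)\le1$. The feature map is $\Phi$ and the mean embedding is $\mu_{\mathcal H}=\mathbb E_\mu\Phi(x)$. The Maximum Mean Discrepancy is $\mathrm{MMD}(\mu,\nu)=\|\mu_{\mathcal H}-\nu_{\mathcal H}\|$.

## 4. Main Results

We first record two obstructions faced by any algorithm that only multiplies and inverts.

**Proposition 1** (Necessary costs). *Suppose that a randomized procedure builds a $(\gamma,1/3)$-Haar element from $S\cup\{e\}$ using at most $t$ multiplications and inversions. Then*

$$
t+1\ge\log_2\ell_S(2\gamma)\qquad\text{and}\qquad(2t+1)\ln(k+t+2)\ge\ln\frac{2}{3v(\gamma)}.
$$

Appendix A.1 contains the proof. The cost must therefore depend on the logarithm of the word length and on the metric entropy.

A *random subproduct* of a list $(h_1,\dots,h_t)$ is $h_1^{b_1}\cdots h_t^{b_t}$, where the $b_i$ are independent fair bits. For the empty list it is $e$. A *random quotient* of the list is $x^{-1}y$, where $x$ and $y$ are independent random subproducts.

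**Algorithm 1: Haar Sampling from Generators**

**Input:** $S$ and integers $T,r$.

1. Start with the empty list.
2. Repeat $T$ times: with probability $1/2$ append a uniform element of $S$, and otherwise append a random quotient of the current list.
3. **Return** the product of $2r$ independent random quotients of the final list.

**Theorem 2** (Haar sampling in every compact group). *Let $\gamma>0$, $\delta\in(0,1)$ and $L\ge\ell_S(\gamma/6)$, and suppose that*

$$
T\ \ge\ 3200\,k\,\ln\frac{1}{\delta\, v\big(\gamma/(12L)\big)}.
$$

*With probability at least $1-\delta$, the list built by Algorithm 1 has the following property: for every $r$, the output of Step 3 is $\big(\gamma,(2/3)^r\big)$-Haar. The list costs $O(T^2)$ group operations, and each sample costs $O(rT)$.*

Appendix B.1 contains the proof. By (2), for any $k$ real orthogonal $d\times d$ matrices and $\gamma\le1/2$, it suffices to take

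$$
T=O\Big(k\big(d^2\log(L/\gamma)+\log(1/\delta)\big)\Big).
$$

For a finite group with the discrete metric, $T=O(k\log(|G|/\delta))$ suffices, which recovers Babai's theorem.

The main difficulty is that errors accumulate along words. Smooth the law of a random subproduct at a scale $\eta$. When its $L^2$ norm stops decreasing, we learn only that each generator moves it by at most $1/10$ in relative $L^2$ distance. The triangle inequality then says nothing about words of length twenty.

We prove a self-correction property: at such a moment, any element with displacement at most $3/10$ lies within distance $2\eta$ of an element with displacement at most $2/10$. The $L^2$ error can therefore be reset after every letter. Only the metric error accumulates, and it does so linearly. It is enough to take $\eta$ of order $\gamma/L$, which for matrix groups costs only $\log L$.

Our second theorem removes $L$ altogether. A real number field $F=\mathbb Q(\theta)$ is given by the minimal polynomial of $\theta$ and an isolating interval. Its elements are given by their rational coordinates.

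**Theorem 3** (Haar sampling in polynomial time). *There is a randomized algorithm with the following behavior. Its input consists of a real number field $F$ and a finite set $S$ of orthogonal matrices over $F$, of total bit size $b$, together with $\gamma,\delta\in(0,1/2)$ and a precision $t$. It selects a $(\gamma,\delta)$-Haar element of $G=\overline{\langle S\rangle}$ and prints its entries to $t$ bits. The running time is polynomial in $b$, $t$, $\log(1/\gamma)$ and $\log(1/\delta)$.*

Appendix B.2 contains the proof. The dimension and the field are part of the input, and $G$ may have exponentially many components.

*Remark 4.1.* The proof enlarges $S$ by elements of $G$ that need not be words in $S$. This avoids a Diophantine obstacle. For a single block-diagonal matrix of plane rotations, an upper bound on $\ell_S$ is a lower bound for linear forms in many logarithms. Bounds of the required strength are related to the abc conjecture [17].

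## 5. Testing Invariances via Generators

### 5.1. General Metrics

**Theorem 4** (Approximating the worst-case distance). *Let $D$ be shift-invariant and let $\Delta$ be continuous. Put $\omega(\gamma)=\max\{\Delta(g):\rho(g,e)\le\gamma\}$. Let $0<\alpha<1/2$, and let $g_1,\dots,g_m$ be independent and $(\gamma,\alpha/2)$-Haar. With probability at least $1-e^{-\alpha m/2}$,*

$$
c\,\Delta^\star-\omega(\gamma)\ \le\ \max_i\Delta(g_i)\ \le\ \Delta^\star,
$$

*where $c=1/2$ in general and $c=\sqrt{1/2-\alpha}$ if $D$ is an MMD.*

Appendix A.2 contains the proof. For exact Haar samples, the constant $1/2$ is implicit in [1].

For an empirical measure in a ball of radius $R$, the Wasserstein distances and the Gaussian MMD satisfy $\omega(\gamma)=O(R\gamma)$. Theorem 3 thus gives polynomial-time approximations of $\Delta^\star$ with exponentially small additive error. The factor is $2$ for Wasserstein distances and arbitrarily close to $\sqrt2$ for MMD.

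### 5.2. Kernel Tests

Assume that $\|\Phi(gx)-\Phi(x)\|\le R\,\rho(g,e)^{1/2}$ for all $g$ and $x$. This holds for Lipschitz kernels on a Euclidean ball when $G\subseteq O(d)$.

**Algorithm 2: Testing Invariance from Generators**

**Input:** $S$, samples $x_1,\dots,x_n$, and parameters $\epsilon,\delta$.

1. Draw independent $\big((\epsilon/8R)^2,\ \delta/2n\big)$-Haar elements $g_1,\dots,g_n$ using Theorem 2 or 3.
2. From $O(n^2)$ kernel values, compute $Z=\big\|\frac1n\sum_i(\Phi(x_i)-\Phi(g_ix_i))\big\|$.
3. **Return** $\mathrm H_1$ if $Z>\epsilon/4$, and $\mathrm H_0$ otherwise.

**Theorem 5** (A universal kernel test). *Let $\delta<1/2$ and $n=\lceil3200\,\epsilon^{-2}\ln(2/\delta)\rceil$. Algorithm 2 solves Problem (1) for $D=\mathrm{MMD}$ with Type I and Type II errors at most $\delta$. In the setting of Theorem 3, if the kernel and the action are computable in polynomial time, it runs in time polynomial in $b$, $1/\epsilon$, $\log(1/\delta)$, $\log(2+R)$ and the bit size of the samples.*

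Appendix A.2 contains the proof. The sample size is optimal up to a constant already for $G=\{\pm I\}$ and the Gaussian kernel. On the two points $\pm e_1$, Problem (1) amounts to detecting a bias of order $\epsilon$ in a coin.

The table compares the guarantees, with $\epsilon$ a threshold on the MMD rather than on its square.

| Test | What it needs | Samples |
|---|---|---|
| KMaxIC [1], finite groups | generators with small $\ell(S)$ | $\ell(S)^4\epsilon^{-4}\log(k/\delta)$ |
| KMIC [1, 2] | a Haar oracle | $\epsilon^{-4}\log(1/\delta)$ |
| Algorithm 2 | any generators | $\epsilon^{-2}\log(1/\delta)$ |

The better power of $\epsilon$ comes from the standard concentration argument of [15]. The new content is the middle column.

### 5.3. Optimality

An estimate is *within factor $C$* if it lies in $[\Delta^\star/C,\Delta^\star]$.

**Theorem 6** (Sharp thresholds). *Fix $\alpha>0$.*

1. *For groups generated by given sign-flip matrices, with $\mu$ uniform on the standard basis, it is NP-hard to estimate $\Delta^\star$ within factor $2-\alpha$ in total variation or 1-Wasserstein distance. It is also NP-hard to estimate it within factor $\sqrt2-\alpha$ in Gaussian MMD.*
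2. *Let $G$ be finite and nontrivial. A deterministic algorithm that accesses $D$ only through values of $\Delta$, and estimates $\Delta^\star$ within factor $C$ for every shift-invariant $D$, needs at least $(|G|^{1/C}-1)/2-k$ evaluations in the worst case.*

Appendix A.3 contains the proof. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both constants in Theorem 4 are therefore the best achievable in polynomial time.

## 6. Examples and Applications

### 6.1. A Slow Rotation

Let $N=2^b$ and let $S$ consist of

$$
\frac1{N^2+1}\begin{bmatrix}N^2-1&-2N\\2N&N^2-1\end{bmatrix}.
$$

The closure is $SO(2)$. The rotation angle is at most $2/N$, so $\ell_S(1)\ge N$. A random walk needs exponentially many steps, and the generator moves any distribution on the unit disc by $O(2^{-b})$ in Wasserstein distance. For constant $\gamma$ and $\delta$, Algorithm 1 needs a list of length $O(b)$. It supplies automatically the multiscale generators that [1] constructs by hand for cyclic groups.

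### 6.2. Gate Sets

A unitary matrix is an orthogonal matrix of twice the size. Theorem 3 therefore applies to any quantum gate set whose entries have real and imaginary parts in a given number field. It samples the generated group in time polynomial in the size of the matrices, whether or not the gates are universal.

## 7. Conclusion

Generators are enough to test invariance robustly. In every compact metric group they yield nearly Haar-distributed elements, and for orthogonal matrices over a number field they do so in polynomial time. The resulting kernel test has optimal sample complexity, and the approximation factors are sharp. We have not optimized the polynomials, and the one in Theorem 3 has high degree. We leave open whether the kernel test can be made deterministic for every set of generators.

## A. Proofs

### A.1. Proof of Proposition 1

Let $U$ be the set of elements within distance $\gamma$ of some possible output. Then $\lambda(U)\ge2/3$. For every $g$, the sets $U$ and $gU^{-1}$ therefore intersect, so $UU=G$. Every output is a word of length at most $2^t$, which gives $\ell_S(2\gamma)\le2^{t+1}$.

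There are at most $(k+t+2)^2$ choices for each operation and at most $k+t+2$ choices for the element returned. Hence $U$ is a union of at most $(k+t+2)^{2t+1}$ balls of measure $v(\gamma)$. ∎

### A.2. Proofs of Theorems 4 and 5

*Proof of Theorem 4.* Let $g^\star$ maximize $\Delta$. For every $g$ we have $\Delta^\star\le\Delta(g)+\Delta(g^{-1}g^\star)$. If $g$ has law $\lambda$, so does $g^{-1}g^\star$. Hence $\lambda\{\Delta\ge\Delta^\star/2\}\ge1/2$.

For an MMD, the formula $U_g\Phi(x)=\Phi(gx)$ defines an orthogonal representation, and $P=\int U_g\,d\lambda(g)$ projects onto its fixed vectors. Put $w=\mu_{\mathcal H}-P\mu_{\mathcal H}$. Then $\Delta(g)=\|w-U_gw\|$ and $Pw=0$, so

$$
\Delta^\star\le2\|w\|,\qquad\int\Delta^2\,d\lambda=2\|w\|^2\ge(\Delta^\star)^2/2. \tag{3}
$$

Since $\Delta\le\Delta^\star$, it follows that $\lambda\{\Delta^2\ge(1/2-\alpha)(\Delta^\star)^2\}\ge\alpha$.

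In both cases, each $g_i$ lies within $\gamma$ of the set $\{\Delta\ge c\Delta^\star\}$ with probability at least $\alpha/2$. The theorem follows from independence and the inequality $|\Delta(g)-\Delta(g')|\le\Delta(g^{-1}g')$. ∎

*Proof of Theorem 5.* Couple the $g_i$ with independent exact Haar elements $g_i^*$, independently of the data. With probability at least $1-\delta/2$, all pairs are within $(\epsilon/8R)^2$. On this event, replacing the $g_i$ by the $g_i^*$ changes $Z$ by at most $\epsilon/8$.

The vectors $\Phi(x_i)-\Phi(g_i^*x_i)$ are i.i.d., have norm at most $2$, and have mean $w$. Their average $\widehat w$ satisfies $\mathbb E\|\widehat w-w\|\le2/\sqrt n\le\epsilon/20$. McDiarmid's inequality with differences $4/n$ gives

$$
\mathbb P\big(\|\widehat w-w\|>\epsilon/10\big)\le\exp(-n\epsilon^2/3200)\le\delta/2.
$$

Thus $\big|Z-\|w\|\big|\le9\epsilon/40$ with probability at least $1-\delta$. Under $\mathrm H_0$ we have $w=0$, and under $\mathrm H_1$ we have $\|w\|\ge\epsilon/2$ by (3). The decision is correct in both cases, with a margin of $\epsilon/40$ for rounding. The running time follows from Theorem 3. ∎

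### A.3. Proof of Theorem 6

*Part 1.* Håstad [16, Section 5] proved the following. Given linear equations over $\mathbb F_2$, each with four variables and right-hand side $1$, it is NP-hard to estimate the maximum number $w^\star$ of simultaneously satisfiable equations within any constant factor less than $2$.

Let $A\in\mathbb F_2^{d\times k}$ be the coefficient matrix, with $d\ge4$. Then $w^\star\ge d/2\ge2$. Take the generators $s_j=\mathrm{diag}\big((-1)^{A_{ij}}\big)_{i\le d}$. The largest number of signs flipped by a group element is $w^\star$.

Let $\mu$ be uniform on $e_1,\dots,e_d$, and let $g$ flip $w$ signs.

- The total variation distance is $w/d$.
- Distinct points $\pm e_i$ are at least $\sqrt2$ apart, and $\|e_i+e_j\|=\sqrt2$ for $i\ne j$. Transporting along a derangement of the flipped indices gives $W_1(\mu,g\mu)=\sqrt2\,w/d$ for $w\ge2$. For $w=1$ the distance is $2/d$.
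- For $K(x,y)=e^{-\|x-y\|^2}$, the vectors $\Phi(e_i)-\Phi(-e_i)$ are pairwise orthogonal. Hence $\mathrm{MMD}^2(\mu,g\mu)=2(1-e^{-4})w/d^2$.

So $\Delta^\star$ is a known multiple of $w^\star$ in the first two cases, and of $\sqrt{w^\star}$ in the third.

*Part 2.* Let $G$ act on itself by left multiplication, let $\mu=\delta_e$, and let $D=W_1$ for a left-invariant metric on $G$. Run the algorithm with the discrete metric, for which $\Delta^\star=1$. Let $Q$ be the set of elements it evaluates.

The word metric of $Q\cup S$ gives the same answers, so its diameter must be at most $C$. Counting words gives $(2|Q|+2k+1)^C\ge|G|$. ∎

### A.4. Algebraic Preliminaries for Theorem 3

In this subsection $S$ is as in Theorem 3 and $\Gamma=\langle S\rangle$. The identity component of $G$ is $G^\circ$. Its Lie algebra is $\mathfrak g=\mathfrak s\oplus\mathfrak z$, where $\mathfrak s$ is semisimple and $\mathfrak z$ is the center.

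The following tasks are known to take deterministic polynomial time:

- linear algebra, factoring and root approximation over a given number field, also after adjoining a bounded number of algebraic numbers [18, 19];
- splitting a semisimple algebra over a number field into simple components [20];
- deciding whether a matrix group over a number field is finite [12];
- writing given nonzero integers, up to sign, as products of powers of pairwise coprime integers [21].

We also use a bound from [22]. There is an explicit constant $c>0$ such that a nonzero algebraic integer of degree at most $N$ is either a root of unity or has a conjugate of modulus at least $1+c/N^3$.

**Lemma 1.** *Let $\beta_1,\dots,\beta_M$ be nonzero algebraic numbers, each given by its own minimal polynomial and an isolating disc. One can compute in polynomial time the $\mathbb Q$-span $\mathcal R$ of the vectors $n\in\mathbb Z^M$ for which $\beta^n=\prod_i\beta_i^{n_i}$ is a root of unity.*

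*Proof.* The Galois closure $E$ of $\mathbb Q(\beta_1,\dots,\beta_M)$ has degree at most $N=\prod_i(\deg\beta_i)!$. We never construct it. Let $\sigma$ be uniform in its Galois group. For $w$ equal to $\log|\cdot|$, or to an extension to $E$ of a $p$-adic valuation, define

$$
Q_w(n)=\mathbb E_\sigma\Big(\sum_in_i\,w(\sigma\beta_i)\Big)^2.
$$

By polarization, $Q_w$ is determined by the numbers $\mathbb E_\sigma w(\sigma\beta)^2$ for $\beta\in\{\beta_i,\beta_i\beta_j\}$. Each of these is the mean of $w^2$ over the roots of the minimal polynomial of $\beta$, and these polynomials can be computed.

*Finite places.* Express the nonzero coefficients of these integer polynomials through pairwise coprime integers $c_j>1$. If $p\mid c_j$, each Newton polygon at $p$ is $v_p(c_j)$ times the polygon formed from the exponents of $c_j$. So $Q_{v_p}$ is a positive multiple of a computable rational form. For all other primes it vanishes.

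Intersecting the kernels gives the span of those $n$ for which $\beta^n$ is a unit. Choose a basis of this span consisting of $u$ integer vectors. Let $Q$ be the form $Q_{\log|\cdot|}$ in this basis. It remains to find $\ker Q\cap\mathbb Z^u$.

*Infinite places.* The entries of $Q$ can be computed to any precision and are bounded by some $A=2^{\mathrm{poly}}\ge1$. For $n\in\mathbb Z^u$, either the corresponding unit is a root of unity and $Q(n)=0$, or [22] gives $Q(n)\ge\xi$ for a computable rational $\xi=2^{-\mathrm{poly}}\le1$.

The image of $\mathbb Z^u$ in the Euclidean space $(\mathbb R^u/\ker Q,\,Q)$ is therefore a lattice of rank $h=\operatorname{rank}Q$. By Minkowski's theorem its covolume is at least $(\xi/u)^{h/2}$. Fix $h$ coordinate vectors with independent images. By Cramer's rule, each other coordinate vector satisfies an integer relation with them, whose coefficients are determinants divided by the covolume. Hadamard's inequality now yields $u-h$ independent integer vectors in $\ker Q$, each of length at most $J=\sqrt u\,(Au/\xi)^{u/2}$.

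Take an integer $Y>2^{u+1}J^2/\xi$ of polynomial bit size, and a rational form $Q'$ within $1/2$ of $|n|^2+YQ(n)$ in operator norm. In an LLL-reduced basis for $Q'$, the first $u-h$ vectors satisfy

$$
Q'\le2^{u-1}\cdot\tfrac32J^2<Y\xi
$$

by [18, (1.12)]. They therefore lie in $\ker Q$ and span it. The other basis vectors lie outside $\ker Q$, so they have $Q'\ge Y\xi$. This identifies the kernel. ∎

**Proposition 2.** *In polynomial time one can compute an integer $B$, and a Frobenius-orthonormal basis $X_1,\dots,X_m$ of $\mathfrak g$ to any requested precision, such that $|G/G^\circ|\le B$ and every element of $G^\circ$ equals $\exp X$ for some $X\in\mathfrak g$ with $\|X\|_F\le B$.*

*Proof.* **Step 1: components.** We use the classical argument that congruence subgroups are neat. View $\Gamma$ as a group of rational matrices of size $d'=d[F:\mathbb Q]$. Let $p$ be the least odd prime dividing no denominator in $S\cup S^{-1}$. The kernel of reduction modulo $p$ has index at most $p^{d'^2}$.

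For $g$ in this kernel, every element $\zeta$ of the multiplicative group generated by its eigenvalues satisfies $v_p(\zeta-1)\ge1$. A root of unity $\zeta\neq1$ has $v_p(\zeta-1)\le1/(p-1)<1$. The character group of $\overline{\langle g\rangle}$ is thus torsion-free, so $\overline{\langle g\rangle}$ is connected and $g\in G^\circ$. Since $\Gamma$ meets every component, $|G/G^\circ|\le p^{d'^2}$.

**Step 2: commutants.** For $t\in\{2,4\}$, compute the $F$-algebra spanned by $\Gamma$ on $(F^d)^{\otimes t}$. It is semisimple because it is closed under transposition. Split the module into isotypic components, and decide on which of them $\Gamma$ has finite image.

The subgroup $\Gamma\cap G^\circ$ is normal of finite index in $\Gamma$, and it is dense in the connected group $G^\circ$. Its fixed space is therefore the sum of exactly these components. For $t=2$ this gives the commutant $\mathcal C$ of $G^\circ$ in $M_d(\mathbb R)$. For $t=4$ it gives the commutant $\mathcal C'$ of the conjugation action of $G^\circ$ on $M_d(\mathbb R)$.

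**Step 3: the semisimple part.** We claim that $\mathfrak s$ is the space of skew-symmetric $X$ satisfying the linear conditions

$$
[X,\mathcal C]=0,\qquad[\operatorname{ad}X,\mathcal C']=0,\qquad X\perp\mathcal C.
$$

Elements of $\mathfrak s=[\mathfrak g,\mathfrak g]$ satisfy the first two conditions by definition, and the third by cyclicity of the trace.

Conversely, let $X$ satisfy them. The orthogonal projection onto $\mathfrak s$ belongs to $\mathcal C'$, so $\operatorname{ad}X$ preserves $\mathfrak s$. Derivations of $\mathfrak s$ are inner, so $X-Y$ commutes with $\mathfrak s$ for some $Y\in\mathfrak s$. It also commutes with $\mathfrak z\subseteq\mathcal C$. Hence $X-Y\in\mathcal C\cap\mathcal C^\perp=\{0\}$.

**Step 4: the center.** Let $V_1,\dots,V_h$ be the isotypic components of $G^\circ$ on $\mathbb C^d$, with orthogonal projections $P_j$. These projections span the complexified center of $\mathcal C$, which contains $\mathfrak z$.

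Let $(z_a)$ be a basis of the center of $\mathcal C$ with entries in $F$. For some integer $0\le t\le d^3$, the matrix $\sum_at^az_a$ has $h$ distinct eigenvalues, and its eigenspaces are the $V_j$. So we can compute a basis of each $V_j$ after adjoining one eigenvalue to $F$.

The group $G$ permutes the $V_j$ through a permutation group $\Pi$, with kernel $G_0$. For $s\in S$, let $\beta_{s,j}$ be the determinant of $s:V_j\to V_{s(j)}$ in the chosen bases. Computing it requires adjoining only two eigenvalues. Apply Lemma 1 to these numbers to obtain $\mathcal R\subseteq(\mathbb Q^h)^S$.

For $n\in\mathbb Z^h$, define a character of $G_0$ by $\chi_n(g)=\prod_j\det(g|V_j)^{n_j}$. Let $\Lambda$ be the set of $n$ for which $\chi_n$ is trivial on $G^\circ$. The group $\Gamma\cap G_0$ is finitely generated and dense in $G_0$. Hence $n\in\Lambda$ exactly when $\chi_n$ takes only roots of unity as values on $\Gamma\cap G_0$.

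Words representing elements $g\in\Gamma\cap G_0$ are the closed paths at the identity in the Cayley graph of $\Pi$. Encode such a path by $x\in\mathbb Q[\Pi]^S$, where the coefficient of $\pi$ in $x_s$ counts traversals of the edge $\pi\to s\pi$ with sign. Multiplicativity of determinants gives

$$
\chi_n(g)=\prod_{s,j}\beta_{s,j}^{(x_sn)_j}.
$$

Closed paths span the cycle space $\{x:\sum_s(s-1)x_s=0\}$. Therefore $n\in\Lambda$ exactly when $(x_sn)_{s\in S}\in\mathcal R$ for every $x$ in this space.

The algebra $\mathbb Q[\Pi]$ is semisimple, so its image $\mathcal P\subseteq M_h(\mathbb Q)$ is a direct factor. We may thus let $x$ range over the solutions of the same equation in $\mathcal P^S$. This is a linear system of polynomial size, and it determines the span of $\Lambda$.

The image of $G^\circ$ under $g\mapsto(\det g|V_j)_j$ is the subtorus with annihilator $\Lambda$. The differential of this map vanishes on $\mathfrak s$ and sends $i\sum_jt_jP_j$ to $i(t_j\dim V_j)_j$. Consequently

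$$
\mathfrak z=\Big\{i\sum_jt_jP_j:\ t\in\mathbb R^h,\ (t_j\dim V_j)_j\perp\Lambda\Big\}.
$$

Compute an orthogonal basis $(H_a)$ of $\mathfrak z$ whose coordinate vectors $t$ are integral. Then $\exp(2\pi H_a)=I$. Orthogonalize the basis of $\mathfrak s$ over $F$ and normalize both bases. Since $\mathfrak s\perp\mathfrak z$, this gives $X_1,\dots,X_m$.

**Step 5: the radius.** Every element of $G^\circ$ is $\exp(Y+Z)$ with $Y\in\mathfrak s$ and $Z\in\mathfrak z$. By periodicity we can take $\|Z\|_F\le\pi\sum_a\|H_a\|_F$.

Similarly, we can take $Y$ to be a combination, with coefficients in $[-\pi,\pi]$, of the at most $d$ simple coroots of some maximal torus. Each coroot has operator norm at most $d$, by the representation theory of $SU(2)$. Hence $\|Y\|_F\le\pi d^{5/2}$. Together with Step 1, this gives $B$. ∎

## B. Proofs of the Main Results

### B.1. Proof of Theorem 2

**Step 1: the potential.** Put $\eta=\gamma/(12L)$. Let $u$ be the uniform probability density on the closed ball of radius $\eta$ about $e$. Write $(R_hf)(z)=f(zh^{-1})$, and define

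$$
\kappa(z)=\langle u,R_zu\rangle_{L^2(\lambda)}.
$$

Then $\kappa\ge0$, and $\kappa(z)>0$ implies $\rho(z,e)\le2\eta$. The ball is invariant under conjugation, so $\kappa(ab)=\kappa(ba)$ for all $a,b$. The smoothing by $u$ is used only in the analysis.

For the current list, let $p$ be the law of a random subproduct and $q$ the law of a random quotient. Both have finite support, and $q$ is invariant under inversion. Define

$$
f=\sum_xp(x)R_xu,\qquad\mathcal E=\|f\|_2^2,\qquad N(h)=\frac{\|f-R_hf\|_2}{\|f\|_2}.
$$

The function $N$ is symmetric and subadditive. Expanding $\langle f,R_hf\rangle$ gives

$$
\frac1{\mathcal E}\sum_aq(a)\,\kappa(ah)=1-\frac{N(h)^2}{2}. \tag{4}
$$

Initially $\mathcal E=1/v(\eta)$, and $\mathcal E\ge1$ at all times because $f$ is a probability density. Appending $h$ replaces $f$ by $(f+R_hf)/2$. By the parallelogram law, this multiplies $\mathcal E$ by $1-N(h)^2/4$.

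**Step 2: the list becomes stable.** Let $A=\{h:N(h)\le1/10\}$. Call the list *stable* if $S\subseteq A$ and $q(A)\ge3/4$.

If the list is not stable, the next appended element lies outside $A$ with probability at least $\min\{1/(2k),1/8\}\ge1/(8k)$. The conditional expectation of the next potential is then at most $\big(1-\frac1{3200k}\big)\mathcal E$.

Let $I_t$ be the indicator that none of the lists at times $0,\dots,t-1$ is stable. By induction,

$$
\mathbb P(I_T=1)\le\mathbb E[\mathcal E_TI_T]\le\frac{e^{-T/(3200k)}}{v(\eta)}\le\delta.
$$

From now on, assume that a stable list occurs. The symbols $q,\mathcal E,N,A$ refer to that list.

**Step 3: self-correction.** For $g$ with $N(g)\le3/10$, define weights on pairs by

$$
w_g(a,a')=\frac{q(a)\,q(a')\,\kappa(aga')}{\mathcal E}.
$$

By (4) and the identity $\kappa(aga')=\kappa(a'ag)$, the marginals are

$$
\sum_aw_g(a,a')=q(a')\Big(1-\frac{N(ga')^2}2\Big),\qquad
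\sum_{a'}w_g(a,a')=q(a)\Big(1-\frac{N(ag)^2}2\Big).
$$

For $a'\in A$ we have $N(ga')\le4/10$. We obtain three facts:

- (a) Both marginals of $w_g$ are dominated by $q$.
- (b) The pairs with $a'\in A$ have total weight at least $\frac34\cdot\frac{92}{100}>\frac23$.
- (c) Every pair of positive weight satisfies $\rho(a^{-1},ga')\le2\eta$.

By (a), the pairs with $a\notin A$ have total weight at most $1/4$. By (b), some pair with $a,a'\in A$ therefore has positive weight. By (c), $g$ is within $2\eta$ of $a^{-1}a'^{-1}$. With $M=\{h:N(h)\le2/10\}$, we have proved

$$
N(g)\le3/10\quad\Longrightarrow\quad g\text{ is within }2\eta\text{ of an element of }M. \tag{5}
$$

**Step 4: propagation along words.** We claim that every word of length $j$ in $S\cup S^{-1}$ is within $2\eta j$ of an element of $M$. This holds for $j=0$ because $e\in M$.

Suppose that a word $z$ is within $2\eta j$ of $m\in M$, and let $s\in S\cup S^{-1}$. Then $zs$ is within $2\eta j$ of $ms$, and $N(ms)\le3/10$. Applying (5) to $ms$ proves the claim for $j+1$.

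Since $2\eta L=\gamma/6$ and $L\ge\ell_S(\gamma/6)$, every $g\in G$ is within $\gamma/3$ of some $m(g)\in M$. Only finitely many words are involved, so $m(\cdot)$ can be chosen to be a Borel function with finitely many values.

**Step 5: a partial coupling with Haar measure.** Let $\Omega$ be the image of the measure $d\lambda(g)\,w_{m(g)}(a,a')$ under the map

$$
(g,a,a')\mapsto(a^{-1},ga').
$$

It has the following properties:

- Its total mass is at least $2/3$, by (b).
- Its first marginal is dominated by $q$, by (a) and the symmetry of $q$.
- Its second marginal is dominated by $\lambda*q=\lambda$, by (a).
- It is carried by pairs at distance at most $2\eta+\gamma/3\le\gamma/2$, by (c).

A random quotient of the final list has the form $z^{-1}az'$. Here $a$ has law $q$, and $z,z'$ are independent random subproducts of the entries appended later. Apply the same random map $x\mapsto z^{-1}xz'$ to both coordinates of $\Omega$. This map preserves $\rho$ and $\lambda$. We thus obtain a measure with the same four properties, where $q$ is now the law of a random quotient of the final list. We keep the names $\Omega$ and $q$.

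**Step 6: amplification.** The second marginal of $\Omega$ has a density $\psi$ with $0\le\psi\le1$ and $\int\psi\,d\lambda\ge2/3$. For every $z$,

$$
(\psi*\psi)(z)\ge\int\big(\psi(x)+\psi(x^{-1}z)-1\big)\,d\lambda(x)\ge\frac13.
$$

Consider the convolution $\Omega*\Omega$ on $G\times G$. Its first marginal is dominated by $q*q$, its second marginal has density $\psi*\psi$, and it is carried by pairs at distance at most $\gamma$. Multiply it by the function $1/(3\,\psi*\psi)\le1$ of the second coordinate. The second marginal becomes exactly $\lambda/3$. Hence

$$
q*q=\tfrac13\nu+\tfrac23\nu',
$$

where $\nu$ and $\nu'$ are probability measures and $\nu$ is $(\gamma,0)$-Haar.

The class of $(\gamma,0)$-Haar laws is convex. It is also closed under convolution with any probability measure on either side, because translations preserve $\rho$ and $\lambda$. In the expansion of $(\tfrac13\nu+\tfrac23\nu')^{*r}$, every term containing a factor $\nu$ is therefore $(\gamma,0)$-Haar. The one remaining term has weight $(2/3)^r$. Thus $q^{*2r}$ is $\big(\gamma,(2/3)^r\big)$-Haar.

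Finally, a random quotient costs $O(T)$ group operations, which gives the stated costs. ∎

### B.2. Proof of Theorem 3

We add generators so that the word length becomes singly exponential, and then apply Theorem 2. Obtain $B$ and $X_1,\dots,X_m$ from Proposition 2. If $m=0$, then $G$ is finite and we take $S'=S$ and $L=B$. Otherwise put

$$
n=\Big\lceil\frac{12(mB)^2}{\gamma}\Big\rceil,\qquad\tau=\frac{\gamma}{12nm},\qquad S'=S\cup\{\exp(\tau X_j):j\le m\}\subseteq G.
$$

Every component of $G$ contains a word in $S$ of length less than $B$. So every $g\in G$ is such a word times $\exp(\sum_jx_jX_j)$, where $|x_j|\le B$. The Lie–Trotter bound for skew-symmetric matrices gives

$$
\Big\|\exp\Big(\sum_jx_jX_j\Big)-\Big(\prod_j\exp(x_jX_j/n)\Big)^n\Big\|\le\frac{(mB)^2}{n}\le\frac\gamma{12}.
$$

Round each $x_j/n$ toward zero to a multiple of $\tau$. This changes the product by at most $nm\tau=\gamma/12$ and turns it into a word in $S'$ of length at most $mB/\tau$. Hence

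$$
\ell_{S'}(\gamma/6)\le L:=B+\lceil mB/\tau\rceil,
$$

and $\log L$ is polynomial in $b$ and $\log(1/\gamma)$.

Pad $S'$ with copies of the identity so that its size is a power of two, which lets all random choices be made with fair bits. The proof of Theorem 2 is unaffected by repetitions in the list of generators. Apply that theorem with failure probability $\delta/2$ and with $r=\lceil\log_{3/2}(2/\delta)\rceil$. The output is $(\gamma,\delta)$-Haar. By (2), the number $J$ of group operations is polynomial in $b$, $\log(1/\gamma)$ and $\log(1/\delta)$.

It remains to control rounding. Algorithm 1 never branches on the value of a group element, so the same sequence of operations can be run on approximations, with inverses computed by transposition. If two orthogonal matrices are known with error at most $\xi\le1$, their product is known with error at most $3\xi$, and at most $4\xi$ after rounding. An initial error of $2^{-t}4^{-J}$ therefore gives a final error of at most $2^{-t}$.

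This requires only polynomially many bits. The elements of $S'$ can be computed to that precision from Proposition 2 and the exponential series. ∎
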